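\documentclass[onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cm}{\mathbb{C}^-}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the ordering of cleaned eigenvalues under multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

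\begin{abstract}
Rotationally invariant estimators of a large covariance matrix are often forced, by sorting or by isotonic regression, to keep the order of the sample eigenvalues. We determine when the oracle estimator respects this order. We work in the large-$N$ limit of the model $\bS=\sqrt{\bC}\,\bO\bB\bO^*\sqrt{\bC}$, with non-scalar noise $\bB$ and with spectra bounded away from zero and infinity. The oracle is monotone for every $\bC$ if and only if the Stieltjes transform $g$ of the noise is continuous up to the real axis and, between the outer edges of the noise spectrum, $|xg(x)|$ is nondecreasing and $|xg(x)-1|$ is nonincreasing. These noises form an infinite-dimensional class. For any other noise there is a $\bC$ with two eigenvalues on which all order-preserving estimators have a non-vanishing excess error. For Gaussian data with two volatility regimes, this excess can be arbitrarily close to the whole variance of the spectrum of $\bC$. For exponentially weighted covariance matrices, monotonicity for every $\bC$ holds exactly when the ratio of the dimension to the memory time is at most $5.428\ldots$
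\end{abstract}

\maketitle

\section{Introduction}

When a covariance matrix $\bC$ of large dimension $N$ is estimated from a noisy version $\bS$, a standard approach is to retain the eigenvectors $\bu_i$ of $\bS$ and to correct its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The best corrected values in Frobenius norm are the \emph{oracle} eigenvalues $\xi_i=\langle\bu_i,\bC\bu_i\rangle$. Their limiting profile $\xi(\lambda)$ was found by Ledoit and P\'ech\'e for sample covariance matrices \cite{LP}. Bun, Allez, Bouchaud and Potters extended the formula to general rotationally invariant noise \cite{BABP}, and F\'evrier, Nica and Szpojankowski gave a rigorous treatment in free probability \cite{FNS}.

Bun, Bouchaud and Potters \cite{BBP} observed that $\xi$ is the first moment of the overlap between the eigenvectors of two independent copies of $\bS$, so that it can be measured on held-out data. They found that this measurement becomes much more accurate once it is sorted. They argued that rotational invariance gives no reason to alter the ranking of the eigenvalues, and suggested using cross-validation for processes more general than those of their Wishart experiments. Imposing the order goes back to Stein \cite{Stein}. It is part of the cross-validation estimators of Bartz \cite{Bartz} and, for exponentially weighted data, of Tan and Zohren \cite{TZ}. For Wishart matrices it is supported by a theorem of Sheena and Takemura: under Stein's loss, invariant estimators that violate the order are inadmissible \cite{ST}. For scalar variables, monotonicity of a posterior mean is classically tied to log-concavity \cite{Efron}. We know of no corresponding criterion for general matrix noise.

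In this paper we ask how far the sorting prescription can be carried within the general multiplicative model of \cite{BBP}. For which noises is $\xi$ nondecreasing whatever $\bC$ may be? We answer this for all noise spectra bounded away from zero and infinity, with no further regularity assumption (Theorem~\ref{thm:main}). The answer is a pair of monotonicity conditions on the Stieltjes transform of the noise alone. When they fail, we obtain a lower bound for every order-preserving estimator, even one that knows $\bC$. We then show that rare high-volatility days can make this lower bound as large as the trivial upper bound (Theorem~\ref{thm:loss}), and we locate the exact threshold for exponential weights (Theorem~\ref{thm:ewma}).

\section{Theoretical results}

\subsection{The price of the order}

Let $\bS=\sqrt{\bC}\,\bO\bB\bO^*\sqrt{\bC}$, where $\bO$ is Haar orthogonal and $\bC,\bB$ are positive matrices of bounded norm. Assume that their spectral distributions converge to laws $\mu$ and $\nu$. \emph{Throughout, $\mu$ and $\nu$ have compact support in $(0,\infty)$, and $\nu$ is not a point mass.} We write $[a,b]$ for the convex hull of the support of $\nu$.

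The matrices $\bC$ and $\bO\bB\bO^*$ are almost surely asymptotically free \cite{Voi,CS}. We denote the limiting operators by $\bC,\bB,\bS$, their trace by $\tau$, and the law of $\bS$ by $\varrho$. The oracle $\xi$ is defined $\varrho$-a.e.\ by
\begin{equation}
\int F\,\xi\,\dd\varrho=\tau[\bC F(\bS)]=\lim_{N\to\infty}\frac1N\sum_i\xi_iF(\lambda_i)
\end{equation}
for continuous $F$. With $\|\cdot\|$ the norm of $L^2(\varrho)$, an estimator $d(\bS)$ has loss
\[
\tau[(d(\bS)-\bC)^2]=\cL_*+\|d-\xi\|^2,\qquad \cL_*:=\tau[\bC^2]-\|\xi\|^2 .
\]
The price of the order constraint is therefore
\begin{equation}
\Delta:=\inf\{\|d-\xi\|^2:\ d\text{ nondecreasing}\}.
\end{equation}
It vanishes exactly when $\xi$ is nondecreasing outside a $\varrho$-null set.

This price is also paid at finite $N$. The normalized Frobenius loss of $\sum_id_i\bu_i\bu_i^*$ exceeds that of the oracle by $N^{-1}\sum_i(d_i-\xi_i)^2$, and almost surely
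\begin{equation}\label{eq:finiteN}
\liminf_{N\to\infty}\ \min_{d_1\ge\dots\ge d_N}\ \frac1N\sum_i(d_i-\xi_i)^2\ \ge\ \Delta .
\end{equation}
Indeed, the minimizers are bounded, so along a subsequence realizing the lower limit the empirical law of $(\lambda_i,d_i,\xi_i)$ converges to the law of a triple $(\lambda,D,X)$. Then $\mathbb E[X|\lambda]=\xi(\lambda)$, and $\mathbb E[D|\lambda]$ is nondecreasing because $\lambda$ and $D$ are comonotone. Jensen's inequality gives \eqref{eq:finiteN}. The bound applies in particular to any sorted or isotonized estimator.

For finite positive measures, write $\alpha\preceq\alpha'$ if
\[
\alpha(\dd x)\,\alpha'(\dd y)\ge\alpha'(\dd x)\,\alpha(\dd y)\quad\text{on }\{x<y\}.
\]
This is the likelihood ratio order. It passes to weak limits, and for $\alpha'=F\alpha$ it means that $F$ is nondecreasing $\alpha$-a.e. Thus $\Delta=0$ if and only if $\varrho\preceq\xi\varrho$.

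\subsection{The criterion}

We use three transforms of the noise:
\begin{equation}\label{eq:transforms}
g(z)=\int\frac{\nu(\dd y)}{z-y},\qquad
t(z)=zg(z)-1=\int\frac{y\,\nu(\dd y)}{z-y},\qquad
\Sigma(z)=\frac{t(z)}{g(z)}=z-\frac1{g(z)} .
\end{equation}
The Nevanlinna representation of $1/g$ reads
\begin{equation}\label{eq:sigma}
\Sigma(z)=m+\int\frac{\sigma(\dd y)}{z-y},
\end{equation}
where $m$ is the mean of $\nu$ and $\sigma$ is a positive measure on $[a,b]$ whose mass is the variance of $\nu$. All three transforms map the lower half-plane $\Cm$ into $\Cp$. Values at real points are limits from $\Cm$. On each half-line of $\R\setminus[a,b]$, the function $\Sigma$ is positive and decreasing. The transforms of $\mu$ and $\varrho$ carry subscripts $C$ and $S$.

\begin{theorem}\label{thm:main}
Let $\nu$ have compact support in $(0,\infty)$ and not be a point mass. The following are equivalent.
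\begin{enumerate}
\item[(i)] $\Delta=0$ for every $\mu$ with compact support in $(0,\infty)$.
\item[(ii)] $\Delta=0$ for every $\mu$ carried by two points of $(0,\infty)$.
\item[(iii)] The function $t$ extends continuously from $\Cm$ to $\R$, and
\begin{equation}\label{eq:crit}
|t|\text{ is nonincreasing on }[a,b],\qquad |1+t|\text{ is nondecreasing on }[a,b].
\end{equation}
\end{enumerate}
\end{theorem}

We call such a noise \emph{order preserving}. Clearly (i) implies (ii). The rest of this section proves the other two implications.

We rely on the subordination theorem \cite{Biane98,BB07}, in the following form. If $\mu$ is not a point mass, there are analytic maps $\omega,w:\Cm\to\Cm$ such that, for bounded $F$,
\begin{gather}
t_S(z)=t_C(\omega)=t(w),\qquad z=\omega\,\Sigma(w)=w\,\Sigma_C(\omega),\label{eq:sub}\\
\tau\bigl[F(\bC)\,z(z-\bS)^{-1}\bigr]=\int F(y)\,\frac{\omega}{\omega-y}\,\mu(\dd y).\label{eq:cond}
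\end{gather}
In the notation of \cite{BBP}, $\omega=z\zeta(z)$. By \eqref{eq:cond}, the Stieltjes transforms of $\lambda\varrho(\dd\lambda)$ and $\lambda\xi\varrho(\dd\lambda)$ are $t_S$ and $\omega t_S-\tau[\bC]$. Where $\omega$ and $t_S$ have continuous non-real boundary values, this gives the known formula \cite{BABP,FNS}
\begin{equation}\label{eq:xi}
\xi=\frac{\im(\omega\,t_S)}{\im t_S}.
\end{equation}

\subsection{Necessity: a rare population eigenvalue}\label{sec:nec}

Take $\mu=(1-\epsilon)\delta_1+\epsilon\delta_\theta$ with $\theta>0$, $\theta\ne1$. Then $\bC=1+(\theta-1)\bP$ for a projection $\bP$ of trace $\epsilon$. Let $\varrho_\theta$ and $\varrho_1$ be the laws of $\bS$ in the states $\tau[\bP\,\cdot]/\epsilon$ and $\tau[(1-\bP)\,\cdot]/(1-\epsilon)$. We have
\begin{equation}\label{eq:twolevel}
\varrho=(1-\epsilon)\varrho_1+\epsilon\varrho_\theta,\qquad \xi\varrho=\varrho+(\theta-1)\epsilon\,\varrho_\theta .
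\end{equation}
As $\epsilon\to0$, the law $\varrho$ tends to $\nu$, hence so does $\varrho_1$. By \eqref{eq:cond} this says that $\omega/(\omega-1)\to1+t(z)$. Using \eqref{eq:cond} again, $\varrho_\theta$ converges to the law $\nu_\theta$ given by
\begin{equation}\label{eq:nutheta}
\int\frac{\nu_\theta(\dd y)}{z-y}=\frac{g(z)}{1-(\theta-1)t(z)}=\frac1{z-\theta\Sigma(z)} .
\end{equation}
Put $s=\theta-1$, $\alpha=y\,\nu(\dd y)$ and $\alpha_s=\theta^{-1}y\,\nu_\theta(\dd y)$. These measures have Stieltjes transforms $t$ and $t/(1-st)$. If (ii) holds, then \eqref{eq:twolevel} and the closedness of $\preceq$ give
\begin{equation}\label{eq:lr}
\alpha\preceq\alpha_s\quad(s>0),\qquad \alpha_s\preceq\alpha\quad(-1<s<0).
\end{equation}

We first show that $\alpha$ has no singular part. Such a part is carried by the Lebesgue-null set $\mathcal N$ where $|t|=\infty$. On $\mathcal N$ the transform $t/(1-st)$ is finite, so $\alpha_s(\mathcal N)=0$ for $s\ne0$. This is the Aronszajn--Donoghue argument \cite{Don}. Suppose that the singular part is nonzero, and let $[x_-,x_+]$ be the convex hull of its support.

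For $s>0$ and $x<x_+$, test \eqref{eq:lr} on $(-\infty,x]\times(\mathcal N\cap(x,\infty))$. The result is $\alpha_s((-\infty,x])=0$. Letting $s\downarrow0$, we see that $\alpha$ is carried by $[x_+,\infty)$. The same argument with $s\uparrow0$ shows that $\alpha$ is carried by $(-\infty,x_-]$. So $\nu$ is a point mass, which we excluded.

The absolutely continuous part of $\alpha_s$ is $|1-st|^{-2}\alpha$, and
\[
|1-st|^2=1-s\,(2\re t-s|t|^2).
\]
Hence \eqref{eq:lr} implies that $2\re t-s|t|^2$ is nondecreasing $\alpha$-a.e., for every nonzero $s>-1$. Letting $s\to\infty$ and $s\to-1$ along sequences, we obtain both statements in \eqref{eq:crit} outside an $\alpha$-null set. The next lemma, proved in Appendix~\ref{app:reg}, then gives (iii).

\begin{lemma}\label{lem:reg}
Suppose that $\nu$ is absolutely continuous and that \eqref{eq:crit} holds outside a $\nu$-null set. Then (iii) holds, and $\im t>0$ on $(a,b)$.
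\end{lemma}

\subsection{Compression inequalities}\label{sec:comp}

From now on we assume (iii). Then $\nu$ has a density, and $\im t>0$ on $(a,b)$ by Lemma~\ref{lem:reg}. Also $t(b)>0$ and $t(a)<t(0)=-1$. Therefore $\Sigma$ is continuous on the closed lower half-plane, and $|\Sigma|$ is bounded there above and away from zero. Comparing imaginary parts on $[a,b]$ gives
\begin{equation}\label{eq:sigmanu}
y^2\nu(\dd y)=|1+t(y)|^2\,\sigma(\dd y).
\end{equation}

Condition \eqref{eq:crit} concerns real arguments, whereas \eqref{eq:sub} evaluates $t$ at complex ones. We propagate \eqref{eq:crit} into $\Cm$ along a family of curves. For $0<p<1$ let
\begin{equation}\label{eq:Lambda}
\Lambda_p(w)=pw+(1-p)\Sigma(w)=\frac{t+p}{g}=\Sigma\,\frac{t+p}{t},
\end{equation}
and let
\begin{equation}\label{eq:Gamma}
\Gamma_p=\{w\in\Cm:\Lambda_p(w)\in\R\}=\Bigl\{w\in\Cm:\int\frac{\sigma(\dd y)}{|w-y|^2}=\frac p{1-p}\Bigr\}.
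\end{equation}
Each point of $\Cm$ lies on exactly one $\Gamma_p$. On this curve $\lambda=\Lambda_p(w)$ equals $\im t/\im g\in[a,b]$, and
\begin{equation}\label{eq:ReLambda}
\re\Lambda_p'(w)=(1-p)\int\Bigl(\frac1{|w-y|^2}-\re\frac1{(w-y)^2}\Bigr)\sigma(\dd y)>0 .
\end{equation}
So $\lambda$ is a local parameter on $\Gamma_p$, and $\re w$ increases with it.

Curves of this kind were introduced by Biane \cite{Biane97}. They describe the \emph{compression} of the noise to a corner of relative size $p$, which multiplies the $n$th free cumulant by $p^{n-1}$ \cite{NS}. The $t$-transform of the compressed law is $t(w(z))/p$, where $w:\Cm\to\Cm$ is an analytic right inverse of $\Lambda_p$ \cite{BB04}.

\begin{proposition}\label{prop:comp}
Under (iii), $t'$ has no zero in $\Cm$. Along every $\Gamma_p$, $|t|$ is nonincreasing and $|t+p|$ is nondecreasing in $\lambda$.
\end{proposition}

\begin{proof}
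The statements on $t'$ and $|t|$ need a maximum principle and are proved in Appendix~\ref{app:flow}. For the last one, insert $w=\lambda(1+t)/(t+p)$ into $\im(wt)/|\im w|$. By \eqref{eq:sigmanu} this gives
\begin{equation}\label{eq:I2}
p+\frac{|t(w)+p|^2}{1-p}=\frac{\im(wt)}{|\im w|}=\int\frac{y^2\nu(\dd y)}{|w-y|^2}=\int\frac{|1+t(y)|^2}{|w-y|^2}\,\sigma(\dd y).
\end{equation}
With $\dot w=\dd w/\dd\lambda$, we have
\[
\partial_\lambda|w-y|^{-2}=2\,\frac{y\re\dot w-\re(\bar w\dot w)}{|w-y|^4}.
\]
This function of $y$ changes sign once, from negative to positive. Its $\sigma$-integral is zero by \eqref{eq:Gamma}. Its integral against the nondecreasing function $|1+t(y)|^2$ is therefore nonnegative, so \eqref{eq:I2} is nondecreasing in $\lambda$.
\end{proof}

We now write this in a pointwise form. At $w\in\Cm$ define angles in $(0,\pi)$ by
\[
\gamma=\arg g(w),\qquad\phi=\arg\Sigma(w),\qquad\chi=-\arg w .
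\]
Then $\arg t=\gamma+\phi<\pi$ and $\arg(1+t)=\gamma-\chi>0$. Set
\begin{equation}\label{eq:A}
h=\frac{\sin(\gamma+\phi)}{\sin\phi},\qquad A=\ee^{-\ii\gamma}-h\,\frac{\dd\log\Sigma}{\dd\log t}.
\end{equation}
We claim that
\begin{equation}\label{eq:three}
\re A\ge0,\qquad\re(\ee^{-\ii\phi}A)\le0,\qquad\re(\ee^{-\ii\chi}A)\ge-2\sin\gamma\sin\chi .
\end{equation}
If $w\in\Gamma_p$, then $\arg(t+p)=\gamma$. The law of sines in the triangle $(-p,0,t)$ gives $p/(t+p)=\ee^{-\ii\gamma}/h$. By \eqref{eq:Lambda},
\[
\frac{\dd\log\Lambda_p}{\dd\log t}=-\frac Ah,\qquad
\frac{\dd\log\Lambda_p}{\dd\log(t+p)}=-\frac{|t+p|}{h|t|}\,\ee^{-\ii\phi}A .
\]
The first two inequalities in \eqref{eq:three} are thus a restatement of Proposition~\ref{prop:comp}.

The third comes from the inverse noise. At the point $1/\bar w$, the $t$- and $\Sigma$-transforms of $\bB^{-1}$ are $-1-\overline{t(w)}$ and $1/\overline{\Sigma(w)}$. In particular $\bB^{-1}$ also satisfies (iii). Write
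\[
A=\ee^{-\ii\gamma}-\ee^{\ii(\gamma+\phi)}\ell,\qquad\ell=\frac{\im t}{\sin\phi}\,\frac{\dd\log\Sigma}{\dd t}.
\]
The second inequality in \eqref{eq:three} reads $\re(\ee^{\ii\gamma}\ell)\ge\cos(\gamma+\phi)$. Inversion replaces $(\gamma,\phi,\ell)$ by $(\pi-\gamma+\chi-\phi,\ \phi,\ \bar\ell)$. Applied to $\bB^{-1}$, the same inequality becomes $\re(\ee^{\ii(\gamma+\phi-\chi)}\ell)\le\cos(\gamma-\chi)$, which is the third inequality in \eqref{eq:three}.

\subsection{Sufficiency: the slope of the oracle}

The moments of $\varrho$ and $\xi\varrho$ are polynomials in those of $\mu$ and $\nu$, and $\preceq$ is closed. It is therefore enough to prove (i) when $\mu$ has a Lipschitz density on $\R$ that is positive exactly on an interval $(c_-,c_+)$. Appendix~\ref{app:conn} shows that $\varrho$ is then carried by a single open interval $\cU$, across which $\omega$ and $w$ extend analytically with values in $\Cm$.

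It remains to prove $\xi'\ge0$ at the points of $\cU$ where $t_S'\ne0$, since the other points are isolated. At such a point the common value $t=t_S$ in \eqref{eq:sub} is a local coordinate. Take $\gamma,\phi,\chi,h,A$ at $w=w(\lambda)$. Since $\lambda$ is real, \eqref{eq:sub} gives $\arg\omega=-\phi$ and $\arg\Sigma_C(\omega)=\chi$. Put
\[
M=\frac{\dd\log\omega}{\dd\log t},\qquad\beta=1+h\,\ee^{\ii\gamma}M .
\]
We differentiate $\lambda=\omega\Sigma$ and \eqref{eq:xi}, using $\arg(\omega t)=\gamma$:
\[
\dd\log\lambda=\frac{\ee^{-\ii\gamma}\beta-A}{h}\,\dd\log t,\qquad
\dd\log\xi=\im\Bigl[\Bigl(\frac{\ee^{\ii\gamma}(1+M)}{\sin\gamma}-\frac{\ee^{\ii(\gamma+\phi)}}{\sin(\gamma+\phi)}\Bigr)\dd\log t\Bigr]=\frac{\im(\beta\,\dd\log t)}{h\sin\gamma}.
\]
If $\beta=0$ then $\xi'=0$. Otherwise let $K=1/\beta$. We find
\begin{equation}\label{eq:slope}
\frac{\dd\log\xi}{\dd\log\lambda}=\frac{\sin\gamma+\im(AK)}{\sin\gamma\;|\ee^{-\ii\gamma}-AK|^2}.
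\end{equation}

The only information on $\bC$ that we need is the Schwarz--Pick inequality. For $t_C:\Cm\to\Cp$ it gives $h|M|\ge1$, that is, $|1-K|\ge|K|$. For $\Sigma_C=\omega t/(1+t)$ it gives
\[
\Bigl|M+\frac1{1+t}\Bigr|\sin\phi\le|M|\sin\chi .
\]
By the law of sines, $h\ee^{\ii\gamma}/(1+t)=\ee^{\ii\chi}\sin(\phi+\chi)/\sin\phi$. Multiplying the last inequality by $h|K|$ turns it into
\[
\bigl|\sin\phi+K\ee^{\ii(\phi+\chi)}\sin\chi\bigr|\le|1-K|\sin\chi .
\]
Square both constraints, and divide the second by $\sin(\phi+\chi)>0$. They become
\begin{equation}\label{eq:Kcone}
\re K\le\frac12,\qquad\re(\ee^{\ii\phi}K)\le\frac{\sin(\chi-\phi)}{2\sin\chi}.
\end{equation}
Both are equalities at $K_0=\ii\,\ee^{-\ii\chi}/(2\sin\chi)$. So $K_0-K$ lies in the closed sector of arguments $[-\pi/2,\pi/2-\phi]$. By the first two inequalities in \eqref{eq:three}, $A$ lies in the sector $[-\pi/2,\phi-\pi/2]$. The product $A(K_0-K)$ thus has nonpositive imaginary part. The third inequality in \eqref{eq:three} now yields
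\[
\sin\gamma+\im(AK)\ \ge\ \sin\gamma+\im(AK_0)=\sin\gamma+\frac{\re(\ee^{-\ii\chi}A)}{2\sin\chi}\ \ge\ 0 .
\]
By \eqref{eq:slope}, $\xi$ is nondecreasing. This completes the proof of Theorem~\ref{thm:main}.

\section{Applications}

\subsection{The class of order-preserving noises}

The criterion has a simple geometric form. The map
\begin{equation}\label{eq:disc}
z(\zeta)=\frac{a+b}2+\frac{b-a}4\Bigl(\zeta+\frac1\zeta\Bigr)
\end{equation}
sends the unit disc onto the complement of $[a,b]$ in the Riemann sphere, and the upper half-disc onto $\Cm$. We write $\cT(\zeta)=t(z(\zeta))$, and we let $\zeta_0\in(-1,0)$ be the point with $z(\zeta_0)=0$.

Call a Jordan arc \emph{admissible} if it joins a point of $(-\infty,-1)$ to a point of $(0,\infty)$ through $\Cp$, with distance to $0$ nonincreasing and distance to $-1$ nondecreasing.

\begin{corollary}
The map $\nu\mapsto t([a,b])$ is a bijection from order-preserving noises, modulo scaling, onto admissible arcs.
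\end{corollary}

\begin{proof}
Under (iii), $t$ is injective on $[a,b]$: equal values at two points would make it constant between them. So $t([a,b])$ is an admissible arc. By the argument principle, $\cT$ is the Riemann map onto the domain bounded by this arc and its mirror image, normalized by $\cT(0)=0$ and $\cT'(0)>0$.

Conversely, start from the Riemann map of an admissible arc. It is continuous on the closed disc. The equation $\cT(\zeta_0)=-1$ fixes $[a,b]$ up to scale. The resulting $t$ is the Stieltjes transform of a positive measure $y\,\nu(\dd y)$, and $t(0)=-1$ says that $\nu$ has mass one. It satisfies (iii) by construction.
\end{proof}

Wishart noise with $q=N/T<1$ corresponds to the half-circle $|t|=q^{-1/2}$. This confirms the monotonicity assumed in the experiments of \cite{BBP}, and shows that Wishart noise is an equality case of \eqref{eq:crit}. Inverse Wishart noise gives the half-circles centred at $-1$, which are the other equality case.

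The criterion is unchanged under Stein's loss, for which the optimal eigenvalues are $1/\langle\bu_i,\bC^{-1}\bu_i\rangle$. Indeed, $\bS^{-1}$ is the same model with $\bC^{-1}$ and $\bB^{-1}$, and (iii) is invariant under inversion.

\subsection{Fluctuating volatility}

Three moments can suffice to rule out sorting.

\begin{corollary}\label{cor:cum}
The free cumulants of an order-preserving noise satisfy $\kappa_2^2\le\kappa_1\kappa_3\le2\kappa_2^2$.
\end{corollary}

\begin{proof}
Scale so that $\kappa_1=1$. Then $\Sigma=1+\kappa_2/z+(\kappa_2+\kappa_3)/z^2+\dots$, so $\sigma$ has barycentre $1+\kappa_3/\kappa_2$. By \eqref{eq:sigmanu} and \eqref{eq:crit}, this is at most the barycentre $(1+3\kappa_2+\kappa_3)/(1+\kappa_2)$ of $y^2\nu$. This gives the upper bound. Next, $1-1/\Sigma$ is the Stieltjes transform of $|t|^{-2}\nu$. That measure has barycentre $1+\kappa_3/\kappa_2-\kappa_2$, which by \eqref{eq:crit} is at least $1$.
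\end{proof}

Consider Gaussian data whose overall variance $v_j$ changes from day to day. The noise is
\[
\bB=\frac1T\sum_{j=1}^Tv_j\,\bx_j\bx_j^*,
\]
with independent standard Gaussian vectors $\bx_j$. Assume that $q=N/T<1$ and that the $v_j$ stay in a compact subset of $(0,\infty)$, with limiting moments $\langle v^n\rangle$. Then $\kappa_n=q^{n-1}\langle v^n\rangle$. By Corollary~\ref{cor:cum}, if
\begin{equation}
\langle v\rangle\langle v^3\rangle>2\langle v^2\rangle^2,
\end{equation}
then for every $q\in(0,1)$ some two-level $\bC$ has $\Delta>0$. For instance, it is enough that one day in a hundred has ten times the usual variance.

How large can $\Delta$ be? Let $V=\tau[\bC^2]-\tau[\bC]^2$. The constant estimator $\tau[\bC]$ preserves the order and has loss $V$, so $\cL_*+\Delta\le V$. This bound cannot be improved.

\begin{theorem}\label{thm:loss}
Fix $q\in(0,1)$. Over the models above in which $v_j$ takes two values and $\bC$ has two eigenvalues, $\sup\Delta/V=1$.
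\end{theorem}

In such models the oracle has a loss that is negligible compared with $V$, while no order-preserving estimator does appreciably better than a multiple of the identity.

\begin{proof}
Let $\theta>8$ and $I=(\theta/2,2\theta)$. Choose $v\ge2$ with $1/v<\sqrt q$ and $v(\sqrt q-1/v)^2>2\theta$. Give variance $v$ to a fraction $v^{-2}$ of the days and variance $1$ to the others.

We have $\bB=\bW+(v-1)\bW'\ge v\bW'$, where $\bW$ is a white Wishart matrix and $\bW'$ is its part coming from the exceptional days. The $T/v^2$ nonzero eigenvalues of $\bW'$ are asymptotically at least $(\sqrt q-1/v)^2$. By Weyl's inequalities, $\nu$ puts mass $1/(qv^2)$ on $(2\theta,\infty)$ and the rest on $(0,4)$. In particular $\nu(I)=0$.

The mean of $\nu$ lies in $[1,3/2]$ and its variance is at most $2$. By \eqref{eq:nutheta}, the mean and variance of $\nu_\theta$ are $\theta$ times those of $\nu$. Chebyshev's inequality gives $\nu_\theta(I)\ge1-8/\theta$.

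Now take $\mu=(1-\epsilon)\delta_1+\epsilon\delta_\theta$ and let $\epsilon\to0$. Then $n:=\varrho_\theta(I)\ge1-8/\theta-o(1)$. The operator $\bS$ has the same law as $\bB+(\theta-1)\sqrt\bB\,\bP\sqrt\bB$, a positive perturbation of $\bB$ of relative rank $\epsilon$. Hence $\varrho(I)\le\epsilon$. By \eqref{eq:twolevel} and Cauchy--Schwarz on $I$,
\[
\cL_*=(\theta-1)^2\epsilon-\|\xi-1\|^2\le(\theta-1)^2\epsilon\,(1-n^2).
\]
Let $d=1+D$ be nondecreasing. On $I$ we have $D\le\|D\|\,\varrho([2\theta,\infty))^{-1/2}=O(\|D\|)$. Off $I$ we use Cauchy--Schwarz and $\epsilon\varrho_\theta\le\varrho$. Together these give
\[
\epsilon\int D\,\dd\varrho_\theta\le\|D\|\sqrt\epsilon\,\bigl(\sqrt{1-n}+O(\sqrt\epsilon)\bigr).
\]
Minimizing over $\|D\|$, we find that the loss of $d$ is
\[
(\theta-1)^2\epsilon-2(\theta-1)\epsilon\int D\,\dd\varrho_\theta+\|D\|^2\ \ge\ (\theta-1)^2\epsilon\,(n-o(1)),
\]
uniformly in $d$. Since $V=(\theta-1)^2\epsilon(1-\epsilon)$, we obtain $\Delta/V\ge1-24/\theta-o(1)$. Finally let $\theta\to\infty$.
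\end{proof}

\subsection{Exponential weights}

An exponentially weighted covariance matrix with memory time $T$, computed from independent Gaussian vectors of covariance $\bC$, corresponds to the noise
\[
\bB=\frac1T\sum_{j\ge0}\Bigl(1-\frac1T\Bigr)^j\bx_j\bx_j^* .
\]
When $N/T\to q\in(0,\infty)$, its law has free cumulants $q^{n-1}/n$, and its edges $0<a<b$ solve $x-\log x=1+q$ \cite{PPK,PBL}. This law passes the test of Corollary~\ref{cor:cum} for all $q$. The full criterion nevertheless has a threshold.

\begin{theorem}\label{thm:ewma}
Let $X_*=2.1491\ldots$ be the positive root of $(3-X)\ee^X=3+2X$. The exponentially weighted noise is order preserving if and only if
\[
q\le q_*:=\ee^{X_*}-1-X_*=5.428\ldots
\]
\end{theorem}

\begin{proof}
Summing the cumulant series, $u=qt$ satisfies $qg=1-\ee^{-u}$, that is,
\[
z(1-\ee^{-u})=q+u .
\]
Since $\im g>0$, we have $0<\im u<\pi$ on $\Cm$. By the equation, $u$ stays bounded as $z$ tends to a point $x>0$. Its cluster set there is connected and discrete, so $t$ is continuous up to $\R$. For $x\in(a,b)$ the equation has no real solution.

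On $(a,b)$ write $u=X+\ii Y$, with $0<Y<\pi$, and set
\[
\varsigma=\frac Y{\sin Y},\qquad k=1-Y\cot Y>0,\qquad H=\frac{Y^2}k .
\]
The equation and its derivative become
\begin{equation}\label{eq:ewmacurve}
x=\varsigma\,\ee^X=1+q+X-k,\qquad\frac{\dd\log x}{\dd u}=\frac{k+\ii Y}{q+u}.
\end{equation}
Since $k>0$, the function $|1+t|=|q+u|/q$ is always increasing. The function $|t|$ is nonincreasing exactly when $\re[u(q+\bar u)(k+\ii Y)]\le0$ throughout $(a,b)$, which is the condition
\begin{equation}\label{eq:ewmaineq}
X(X+q)+Y^2\le qH .
\end{equation}
At the upper edge, $Y\to0$, $H\to3$ and $q=\ee^X-1-X$ with $X>0$. There \eqref{eq:ewmaineq} reduces to
\[
0\le(3-X)\ee^X-3-2X=\frac{X^2}2-\sum_{n\ge4}\frac{n-3}{n!}X^n .
\]
This means $X\le X_*$, or $q\le q_*$. So the criterion fails for $q>q_*$.

Appendix~\ref{app:ewma} verifies \eqref{eq:ewmaineq} on all of $(a,b)$ when $q=q_*$. For $p<1$, the cumulants show that the law with parameter $pq_*$ is the compression of the law with parameter $q_*$. Its $t$-transform is therefore $t(w)/p$ with $\Lambda_p(w)=z$, where $t$ and $\Lambda_p$ refer to $q_*$. In the interior of its support we have $\im t(w)>0$, hence $\im\Sigma(w)>0$, and so $w\in\Gamma_p$. Proposition~\ref{prop:comp} then gives \eqref{eq:crit}.
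\end{proof}

Thus an isotonic step, as used in \cite{TZ}, is compatible with the limiting oracle for every $\bC$ as long as $N/T\le q_*$. Beyond this ratio it has a non-vanishing excess error for some two-level $\bC$.

\section{Conclusion}

Rotational invariance alone does not justify sorting the cleaned eigenvalues. For bounded invertible multiplicative noise, the limiting oracle is monotone for all population matrices exactly when the curve traced by $t$ never moves away from $0$ and never moves towards $-1$. Outside this class, two population eigenvalues suffice to give every order-preserving estimator an excess error, and in the worst case the whole benefit of cleaning is lost.

We have not treated singular noise, such as unweighted samples with $T\le N$, nor unbounded noise. It would also be interesting to know whether \eqref{eq:crit} makes the limiting profile of $\langle\bu_i,F(\bC)\bu_i\rangle$ monotone for every increasing $F$. We have proved this for $F(y)=y$ and $F(y)=-1/y$.

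\appendix

\section{Regularity forced by the criterion}\label{app:reg}

We prove Lemma~\ref{lem:reg}, using standard facts on Hardy spaces \cite{Gar}. Recall that $\alpha=y\,\nu(\dd y)$. Fix a point of the set of full $\nu$-measure on which \eqref{eq:crit} holds. On that set, $|1+t|$ is bounded to the left of the point and $|t|$ is bounded to its right. So $t$ is bounded $\nu$-a.e., and the density $\im t/\pi$ of $\alpha$ is bounded. Moreover $2\re t=|1+t|^2-|t|^2-1$ is nondecreasing $\nu$-a.e.

\emph{No real boundary value inside $(a,b)$.} Suppose that $t(x-\ii\eta)$ has a finite real limit $t(x)$ at some $x\in(a,b)$. Choose $c\in\R$ such that
\[
\varpi(\dd y):=2\,\frac{\re t(y)-c}{y-x}\,\alpha(\dd y)\ge0 .
\]
Since $t\in H^2(\Cm)$, the function $t^2\in H^1(\Cm)$ is the Stieltjes transform of $2\re t\cdot\alpha$. Thus
\[
(t(z)-c)^2=c^2+\int\frac{y-x}{z-y}\,\varpi(\dd y).
\]
Take real parts at $z=x-\ii\eta$ and let $\eta\downarrow0$. By monotone convergence, $\varpi$ has the finite mass $c^2-(t(x)-c)^2$. Dividing by $z-x$ then gives
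\[
\frac{(t(z)-c)^2}{z-x}=\frac{(t(x)-c)^2}{z-x}+\int\frac{\varpi(\dd y)}{z-y}.
\]
The right side is the transform of a nonzero positive measure, so it maps $\Cm$ into $\Cp$. Now $\arg(t-c)\in(0,\pi)$ and $\arg(z-x)\in(-\pi,0)$. The continuous function $2\arg(t-c)-\arg(z-x)$ must therefore stay in $(0,\pi)$, or stay in $(2\pi,3\pi)$, on all of $\Cm$.

In the first case $\arg(t-c)\to0$ at every real point to the left of $x$, so $\alpha$ has no mass there. In the second case $\arg(t-c)\to\pi$ to the right of $x$, so $\alpha$ has no mass there. Both contradict $a<x<b$.

\emph{Continuity.} It follows that $\im t>0$ Lebesgue-a.e.\ on $[a,b]$. Hence \eqref{eq:crit} and the bound on $|t|$ hold Lebesgue-a.e. In the variable \eqref{eq:disc}, $\cT(\zeta)/\zeta$ has no zero in the disc and has argument in $(-\pi,\pi)$. Its logarithm is therefore in $H^2$, and
\begin{equation}\label{eq:U}
U(\zeta):=\log|\cT(\zeta)/\zeta|
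\end{equation}
is the Poisson integral of the boundary values $\log|t|$. In particular $\cT$ is bounded.

A point of the closed upper half-plane depends continuously on its distances to $0$ and $-1$. By \eqref{eq:crit}, the boundary function of $\cT$ thus has essential one-sided limits at every point of the circle. Lindel\"of's theorem states that for a bounded analytic function two such limits must agree. So $\cT$ is the Poisson integral of a continuous function, and (iii) holds. The first part now gives $\im t>0$ everywhere on $(a,b)$.

\section{A maximum principle for compression}\label{app:flow}

We prove the statements on $t'$ and $|t|$ in Proposition~\ref{prop:comp}. We include the value $p=1$, with $\Lambda_1(w)=w$ and $\Gamma_1=(a,b)$. On $\Gamma_p$ define
\[
r=\frac{|t|^2}p,\qquad v=\frac{|t+p|^2}{p\lambda}.
\]
For a constant $r_0>0$, consider the analytic function $f=g+r_0/\Sigma=(t+r_0)/\Sigma$. From $1/\Sigma=(t+p)/(\lambda t)$ and $g=(t+p)/\lambda$ we obtain, on $\Gamma_p$,
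\begin{equation}\label{eq:f}
f=v+\frac{r_0-r}\Sigma,\qquad\im f=\Bigl(1-\frac{r_0}r\Bigr)\im g .
\end{equation}
If $|t|^2$ equals a constant $r_0$ on $[a,b]$, then $U$ is constant, $\cT$ is linear and $t'\ne0$. Also $f$ is bounded and real on $\R$, hence constant. By \eqref{eq:f}, $r=r_0$ on every $\Gamma_p$, and we are done. We exclude this case from now on.

\emph{Step 1: smoothing.} This step follows the theory of circularly symmetric functions \cite{Jen}. The boundary function $U(\ee^{\ii\vartheta})$ is continuous and even, and it is nondecreasing and nonconstant on $[0,\pi]$. With $P_R$ the Poisson kernel,
\[
\partial_\vartheta U(R\ee^{\ii\vartheta})=\int_0^\pi\bigl[P_R(\vartheta-\vartheta')-P_R(\vartheta+\vartheta')\bigr]\,\dd U(\ee^{\ii\vartheta'}).
\]
The bracket equals $\sin\vartheta\sin\vartheta'$ times a positive continuous function. So $\partial_\vartheta U/\sin\vartheta$ has a positive lower bound on each circle of radius $R\in(0,1)$. Since $\partial_\vartheta U=-\im(\zeta\cT'/\cT)$, we get $t'\ne0$ on $\Cm$.

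Now replace $\cT(\zeta)$ by $\cT(R\zeta)/|\cT(R\zeta_0)|$. The new function of $z$ is analytic off $[a,b]$, is real on the rest of $\R$, maps $\Cm$ into $\Cp$, vanishes at infinity and equals $-1$ at $0$. It is therefore the $t$-transform of a probability law on $[a,b]$. As $R\uparrow1$ it converges locally uniformly to $t$. Our claim is the pointwise inequality $\re A\ge0$, which passes to this limit. We may thus assume that $\cT$ is analytic near the closed disc, and that
\begin{equation}\label{eq:smooth}
\im t(y)\asymp\sqrt{(y-a)(b-y)},\qquad\partial_y|t(y)|^2<0\qquad\text{on }[a,b].
\end{equation}
The condition on $|1+t|$ will not be used. As before, $t$ and $1+t$ have no zero on $[a,b]$.

\emph{Step 2: coordinates.} By \eqref{eq:smooth} and \eqref{eq:sigmanu}, $\int(x-y)^{-2}\sigma(\dd y)$ is infinite for $x\in[a,b]$. It decreases to zero as $x$ moves away from this interval. The integral in \eqref{eq:Gamma} also decreases with $|\im w|$. Hence, for $p<1$, the curve $\Gamma_p$ is a graph over an interval whose two ends lie outside $[a,b]$.

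At these ends $\Lambda_p'=0$ and $\Lambda_p''\ne0$, and beyond them $\Lambda_p'>0$. Together with \eqref{eq:ReLambda} and the argument principle, this shows that $\Lambda_p$ maps the unbounded component of $\Cm\setminus\Gamma_p$ conformally onto $\Cm$. It maps $\Gamma_p$ onto an interval $(a_p,b_p)\subset[a,b]$. We use this map to regard $t,g,\Sigma,f$ as functions of $(\lambda,p)$.

In the variable $\zeta$, the map $\Lambda_p$ is analytic near the closure of $\Gamma_p$. It has a simple critical point at each end and none in between. This remains true for $p=1$. So the edges $x_p\in\{a_p,b_p\}$ are analytic in $p\in(0,1]$, and near an edge $t$ is analytic in $p$ and $\sqrt{\lambda-x_p}$. On $[a_p,b_p]$, complex conjugation changes the sign of this root. Consequently $r$ and $v$ are real-analytic on $\{a_p\le\lambda\le b_p,\ 0<p\le1\}$, edges included.

At fixed $w$ we have $\partial_p\Lambda_p=1/g=\lambda/(t+p)$. Writing a prime for $\partial_\lambda$, we deduce
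\begin{equation}\label{eq:transport}
\partial_pt=-\frac\lambda{t+p}\,t',\qquad\frac{\dd x_p}{\dd p}=\frac{x_p}{t+p}.
\end{equation}
The first equation is $p\,\partial_p\log t=\lambda\,\partial_\lambda\log[(t+p)/t]$. Its real part gives
\begin{equation}\label{eq:flow}
p\,\partial_p\log r=\lambda\,\partial_\lambda\log(v/r).
\end{equation}

\emph{Step 3: convexity at a first zero.} We show that $r'<0$ for all $p$. This holds at $p=1$ by \eqref{eq:smooth}. If it fails somewhere, let $p_0<1$ be the largest $p$ with $\max_\lambda r'=0$, and let the maximum be attained at $\lambda_0$. Fix $p=p_0$ and take $r_0=r(\lambda_0,p_0)$.

If $\lambda_0$ is interior, then $r''(\lambda_0)=0$. If it is an edge, then $\im g=O(|\lambda-\lambda_0|^{1/2})$. In both cases \eqref{eq:f} shows that $\im f=O(|\lambda-\lambda_0|^{5/2})$. It also shows that $\im f\ge0$ to the left of $\lambda_0$ and $\im f\le0$ to the right. So
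\[
\varpi(\dd y)=\frac{\im f(y)}{\pi(\lambda_0-y)}\,\dd y
\]
is a positive measure on $[a_{p_0},b_{p_0}]$. It is nonzero, for otherwise $f$ would be constant, and so would $|t|$ on $[a,b]$.

The function $f$ equals $r_0/m$ plus the Stieltjes transform of $\im f/\pi$. Let $n(y)=\lambda_0/(y-\lambda_0)$, which is in $L^2(\varpi)$. By dominated convergence, the vertical limits at $\lambda_0$ are
\[
f=\frac{r_0}m+\int\dd\varpi,\qquad\lambda_0f'=\int n\,\dd\varpi,\qquad\lambda_0^2f''=2\int n^2\,\dd\varpi .
\]
At an edge, finiteness of $f''$ excludes the powers $1/2$ and $3/2$ from the expansion of $f$. In both cases these limits therefore give the second-order expansion of $f$ along the real axis as well. Let $Q=(\lambda f'/f)'$ at $\lambda_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Q}
\lambda_0f^2Q=f\int(n+2n^2)\,\dd\varpi-\Bigl(\int n\,\dd\varpi\Bigr)^2\ge f\int(n+n^2)\,\dd\varpi=f\int\frac{\lambda_0\,y}{(y-\lambda_0)^2}\,\varpi(\dd y)>0 .
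\end{equation}

\emph{Step 4: contradiction.} At $\lambda_0$, equation \eqref{eq:f} gives $v=f$, $v'=f'$ and $v''=f''+r''/\Sigma$. Differentiate \eqref{eq:flow} in $\lambda$, and use $r'=0$ and $\Sigma v=t+r$:
\[
\frac pr\,\partial_pr'=Q+\lambda r''\Bigl(\frac1{t+r}-\frac1r\Bigr).
\]
At an interior point $r''=0$, so $\partial_pr'=rQ/p>0$. At an edge, $t$ is real and $r=t^2/p$, so the bracket equals $-p/[r(t+p)]$. Then \eqref{eq:transport} gives
\[
\frac{\dd}{\dd p}\,r'(x_p,p)=\partial_pr'+\frac{\lambda r''}{t+p}=\frac{rQ}p>0 .
\]
In either case $r'$ takes a positive value for $p$ slightly larger than $p_0$, which contradicts the choice of $p_0$. Hence $|t|^2=pr$ decreases along every $\Gamma_p$.

\section{The sample spectrum has a single band}\label{app:conn}

Assume (iii), and let $\mu$ have a Lipschitz density that is positive exactly on $(c_-,c_+)$. Then $t_C$ and $\Sigma_C$ are continuous on the closed lower half-plane, and $|\Sigma_C|$ is bounded above and away from zero, just like $|\Sigma|$. The function $\Sigma$ is real only on $\R\setminus(a,b)$, and $\Sigma_C$ only on $\R\setminus(c_-,c_+)$. Both are positive there. By \eqref{eq:sub}, $\omega(z)$ is a fixed point of
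\[
\Psi_z(\omega)=\frac z{\Sigma(z/\Sigma_C(\omega))},
\]
and $\omega,w$ stay bounded as $z\to\lambda_0>0$. Let $(\omega_0,w_0)$ be a cluster value. It satisfies \eqref{eq:sub} by continuity.

Suppose that $\omega_0\in\Cm$. Then $w_0\in\Cm$ too. The map $\Psi_{\lambda_0}$ is a bounded self-map of $\Cm$, so $|\Psi_{\lambda_0}'(\omega_0)|<1$ by Schwarz's lemma. By the implicit function theorem, $\omega$ and $w$ extend analytically across $\lambda_0$. Let $\cU$ be the open set of such points.

If $\lambda_0\notin\cU$, every cluster value $\omega_0$ is real. Then \eqref{eq:sub} forces $w_0\in(0,\infty)\setminus(a,b)$ and $\omega_0\in(0,\infty)\setminus(c_-,c_+)$. Thus $\im t_S\to0$ at $\lambda_0$. Since $t_S$ is bounded, $\varrho$ is carried by $\cU$.

The sign of $t(w_0)=t_C(\omega_0)$ shows that either $w_0\ge b$ and $\omega_0\ge c_+$, or $w_0\le a$ and $\omega_0\le c_-$. In the first case, take $\lambda>\lambda_0$. Since $\Sigma$ and $\Sigma_C$ are positive and decreasing to the right of the supports, $\Psi_\lambda$ maps $(\omega_0,\infty)$ into itself. By reflection it is a bounded analytic self-map of the simply connected domain $\mathbb C\setminus(-\infty,\omega_0]$. It therefore has at most one fixed point there. A non-real fixed point would come with its conjugate, so $\lambda\notin\cU$.

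In the second case, the same argument on $(\mathbb C\setminus\R)\cup(0,\omega_0)$ excludes every $\lambda<\lambda_0$. No point outside $\cU$ has points of $\cU$ on both sides, so $\cU$ is an interval.

\section{The critical exponential weight}\label{app:ewma}

We verify \eqref{eq:ewmaineq} on the curve \eqref{eq:ewmacurve} for $q=q_*$. Put $\eta=Y^2$. In terms of Bessel functions $H=3-YJ_{5/2}(Y)/J_{3/2}(Y)$, and the partial fraction expansion of this ratio gives
\begin{equation}\label{eq:ML}
\frac{3-H}\eta=\sum_{n\ge1}\frac2{j_n^2-\eta},
\end{equation}
where the $j_n>\pi$ are the positive roots of $\tan j=j$. So $H$ is decreasing, and \eqref{eq:ML} is convex in $\eta$.

\emph{The case $X\le0$.} We have $qH-\eta=H(q-k)=H(\varsigma\ee^X-1-X)\ge0$. This settles the case $X+q\ge0$. If $X+q=\varsigma\ee^X-1+k<0$, then $k<1$, so $Y<\pi/2$ and $H>\pi^2/4>2$. Therefore
\[
X(X+q)\le|X|(1-\ee^X)\le2(\ee^X-1-X)\le qH-\eta .
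\]
The middle inequality is $\tanh(|X|/2)\le|X|/2$.

\emph{The case $X>0$.} Here \eqref{eq:ewmacurve} gives $q\ge\varsigma-1+k=Y\tan(Y/2)$, which forces $\eta<6$. Let $\delta=X_*-X$ and $E=\ee^{X_*}=8.577\ldots$ Since $E=1+q+X_*$, equation \eqref{eq:ewmacurve} reads
\[
\delta=\log\varsigma-\log\Bigl(1-\frac{\delta+k}E\Bigr).
\]
From $-\log(1-y)\ge y$ we get $\delta>0$. From $-\log(1-y)\ge y+y^2/2$ for $0\le y<1$ we then get
\[
(E-1)\,\delta\ge E\log\varsigma+k+\frac{(\delta+k)^2}{2E}.
\]
The Taylor series of $\log\varsigma$ and $k$ in $\eta$ have positive coefficients, so
\[
\log\varsigma\ge\frac\eta6+\frac{\eta^2}{180},\qquad k\ge\frac\eta3+\frac{\eta^2}{45}.
\]
This yields first $\delta\ge0.232\,\eta$, hence $\delta+k\ge0.565\,\eta$, and then
\[
\delta\ge\delta_0:=0.232\,\eta\,(1+\eta/20).
\]
Because $X_*(X_*+q)=3q$, inequality \eqref{eq:ewmaineq} is equivalent to
\[
\delta\,(2X_*+q-\delta)\ge\eta+q(3-H).
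\]
The left side increases with $\delta\in[0,X_*]$, and $2X_*+q>9.72$. It thus suffices to show that
\[
0.232\,(1+\eta/20)\,(9.72-\delta_0)\ \ge\ 1+q\,\frac{3-H}\eta\qquad\text{for }0\le\eta\le6 .
\]
The left side is concave in $\eta$, and the right side is convex by \eqref{eq:ML}. So only the endpoints need checking. At $\eta=0$ the two sides are $2.255\ldots$ and $2.085\ldots$ At $\eta=6$, where $H=1.5169\ldots$, they are $2.385\ldots$ and $2.341\ldots$ This proves \eqref{eq:ewmaineq}.

\end{document}
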